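Claude

*Autonomous unpublished manuscript*

UDC 519.85

**CYBERNETICS AND CONTROL THEORY**

# ON THE NUMBER OF HYPERPLANES THAT THE DECOMPOSITION METHOD MUST RETAIN

**Abstract.** Let a block linear program have a bounded subproblem and a fixed number $m$ of linking constraints, and let $L$ bound the bit length of the coefficients of its master problem. With lexicographic choice of estimates and a suitable deletion rule, the decomposition method ends in $O(L^{m+1})$ iterations while retaining at most $2(m+1)(m+2)$ hyperplanes (columns). Any deterministic rule that sees only the generated hyperplanes, keeps the current basis, and retains fewer than $\lfloor m/6\rfloor^2$ of them can be forced to make exponentially many iterations in $L$. The block method of two-sided estimates, with a fixed tolerance and exact line search, is exponential already for networks with $m=2$.

**1.** Let a linear program with $n$ variables and rational data be given in the form

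$$(C,X)\to\max,\qquad AX=B,\qquad X\in G=\{X\ge0:\ A^{(1)}X=B^{(1)}\},\tag{1}$$

where $A$ has $m$ rows and $G$ is nonempty and bounded. In Gol'shtein's account of block programming [1], each vertex of $G$ defines a hyperplane, and one seeks the lowest point lying above all of them. Two of the methods described there carry a small selection of hyperplanes from one iteration to the next. The decomposition method [2] keeps the $m+1$ that form the current plan. The block method of two-sided estimates supplements these with the hyperplanes that are nearly supporting at the current vector of estimates.

An ordinary problem with a fixed number of rows has polynomially many bases, so the simplex method solves it in polynomially many steps while remembering one basis. How many hyperplanes must its block analogue retain to be polynomial for fixed $m$? We show that, for the deletion rules defined in item 2, the answer has order $m^2$. Items 3 and 4 give the upper bound and items 5–7 the lower bound. Item 8 shows that the selection made by the method of two-sided estimates does not give a polynomial method either. The theorems are collected in item 9.

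Dually, decomposition is the cutting-plane method [3]. The classical results on deleting cuts [4, 5] concern convergence for convex programs. A polynomial iteration bound is known for shortest paths with one linking constraint [6]. In higher dimension, Nemirovski's example [7] shows very slow convergence under an unfavourable choice among the lowest points, and the absence of general quantitative guarantees is noted in [8]. Polynomial methods are known that solve the subproblem at other points, such as volumetric centres [9] or points found by parametric search [10]. Here only the deletion of hyperplanes is at our disposal.

**2.** Put $d=m+1$ and $P=(\lambda,\Lambda)\in\mathbb R^d$. For a vertex $X$ of $G$ let

$$\psi_X(\Lambda)=(C,X)+(B-AX,\Lambda),\qquad g_X(P)=\psi_X(\Lambda)-\lambda,\qquad f=\max_X\psi_X .$$

The value of (1) is $\min f$. We identify a hyperplane with either of the functions $\psi_X$, $g_X$. Let all coefficients of the $\psi_X$ be fractions with numerator and denominator at most $2^L$ in absolute value. Constants in $O(\cdot)$, and positive constants denoted by $c$, depend only on $m$.

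At iteration $t$ we have a *store* $S_t$ of hyperplanes and the lexicographically least point $P_t=(\lambda_t,\Lambda_t)$ satisfying $g\le0$ for all $g\in S_t$. A *basis* $I_t\subseteq S_t$ consists of $d$ hyperplanes that define the same least point. The initial store is a given basis.

Maximizing $(C-\Lambda_tA,X)$ over $G$ yields an optimal vertex, and hence a hyperplane $g_t$ with

$$g_t(P_t)=V_t:=\max_Xg_X(P_t).\tag{2}$$

If $V_t\le0$, the problem is solved. Otherwise we add $g_t$, find $P_{t+1}$ and $I_{t+1}$, and may delete any hyperplanes outside $I_{t+1}$. A deleted hyperplane can return only by being generated again, and it then counts as a new one.

A *deletion rule* chooses the basis and the deletions deterministically from $m$, $L$ and the hyperplanes seen so far. It has *capacity* $q$ if always $|S_t|\le q$. The decomposition method as described in [1] has capacity $m+1$.

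Let $\ell(P)=\lambda+\tau\Lambda^{1}+\dots+\tau^m\Lambda^{m}$, where the $\Lambda^i$ are the components of $\Lambda$. The edges of the cone defined by a basis are lexicographically positive. By Cramer's rule, a suitable $\tau=2^{-cL}$ makes $\ell$ increase along all of them. Writing $\ell_t=\ell(P_t)$, we therefore have weights $\mu_g>0$ with

$$\sum_{g\in I_t}\mu_g\,g(P)=\ell_t-\ell(P)\quad\text{for all }P,\tag{3}$$

and $\ell_{t+1}>\ell_t$.

We need a quantitative form of Helly's theorem. Such results originate in [11], and the argument below follows [12].

**Lemma 1.** *If finitely many half-spaces intersect in a bounded set $Q\subset\mathbb R^d$ with interior points, then at most $2d+1$ of them intersect in a set $Q'$ such that $\sup_{Q'}|h|\le4d^3\max_Q|h|$ for every affine function $h$.*

*Proof.* Place the origin at the centroid of $Q$, so that $-Q\subseteq dQ$, and write the half-spaces as $(a_i,P)\le1$. Choose $a_1,\dots,a_d$ with the largest absolute determinant. Every $a_i$ is a combination of these with coefficients in $[-1,1]$.

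The vector $-(a_1+\dots+a_d)/d^2$ lies in the polar of $Q$, so it is a convex combination of at most $d+1$ of the $a_i$. Select these as well. On the resulting set $Q'$ we have $|(a_j,P)|\le2d^2$ for $j\le d$. Hence $Q'\subseteq2d^3Q$, which gives the assertion. ∎

**3.** The rule is defined by nested procedures $\Pi_1,\dots,\Pi_{d+1}$. A hyperplane is *fresh* for a running procedure if it was generated after that procedure began. The task of $\Pi_k$ is to reach a basis with at least $k$ fresh members.

The procedure $\Pi_1$ is a single iteration; it fulfils its task because $g_t\in I_{t+1}$. The whole process is one run of $\Pi_{d+1}$, which can end only by solving (1). Each running procedure with $k\ge2$ holds a *reserve* of hyperplanes, initially empty. Everything outside the current basis and the reserves is deleted.

Define $\eta=\eta(m)$ by

$$\beta=\frac1{2(d+2)!\,d^{d+2}},\qquad \eta=\frac{\beta}{2d(4d^3)^{d+1}}.$$

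A procedure $\Pi_k$, $k\ge2$, begun at time $t_0$, calls $\Pi_{k-1}$ repeatedly. When a call ends at the point $P_t$, it computes

$$v_t=\min_{t_0\le s<t}V_s,\qquad w_t=\max_{t_0\le s<t}\frac{\ell_t-\ell_s}{V_s}$$

and takes the first applicable action below.

a) If $I_t$ has at least $k$ fresh members, it releases its reserve and ends.

b) If this was the first call, or $v_t<v/2$, or $\ell_t\ge\bar\ell$, it opens a new *stage*. That is, it empties its reserve and sets $v=v_t$, $w=w_t$, $\bar\ell=\ell_t+\eta wv$.

c) Otherwise the call is termed *idle*. The procedure applies Lemma 1 to the half-spaces of $I_t$, those of its reserve, and $\ell\le\bar\ell$. The selected hyperplanes, apart from $\ell=\bar\ell$, become its new reserve.

In c) the intersection is bounded by (3), and it contains the points just above $P_t$ in its interior. Thus the lemma applies. The capacity of the rule is $d+d(2d+1)=2(m+1)(m+2)$.

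**4.** Call $\lfloor\log_2|a|\rfloor$ the *order* of a number $a\ne0$. Let $\nu$ bound the number of different orders among the positive $V_s$, and also among the quotients $(\ell_t-\ell_s)/V_s$, $s<t$.

**Lemma 2.** *One run of $\Pi_k$ makes $O(\nu)$ calls of $\Pi_{k-1}$.*

*Proof.* We first show that a stage has at most $d+1$ idle calls. Suppose that there are $d+2$, ending at times $t_1<\dots<t_{d+2}$.

The basis $I_{t_i}$ has at least $k-1$ members generated during the $i$-th of these calls. Since a) did not apply, it has no other members fresh for $\Pi_k$. Let $W_i$ be their total weight in (3). Let $h_i$ be one of largest weight, generated at time $r_i$. Its weight is at least $W_i/d$, and $h_i(P_{r_i})=V_{r_i}\ge v/2$.

Take $t_0\le s<t_i$. The members of $I_{t_i}$ that are not fresh were in the store at time $s$, so they are nonpositive at $P_s$. By (2) and (3),

$$0<\ell_{t_i}-\ell_s\le\sum_{g\ \rm fresh}\mu_g\,g(P_s),\qquad g(P_s)\le V_s .$$

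Consequently

$$W_i\ge w_{t_i}\ge w,\qquad |h_i(P_s)|\le dV_s\quad(t_0\le s<t_i).\tag{4}$$

Let $Q_i$ be the polytope to which Lemma 1 is applied at time $t_i$. On $Q_i$ every term on the left of (3) is nonpositive, and their sum is at least $-\eta wv$. Hence $|h_i|\le d\eta v$ on $Q_i$.

The set defined by the new reserve and $\ell\le\bar\ell$ contains both $Q_{i+1}$ and $P_{r_{i+1}}$. Repeated use of Lemma 1 therefore gives

$$|h_i(P_{r_j})|\le(4d^3)^{d+1}d\eta v\le\beta V_{r_j}\qquad(j>i).\tag{5}$$

The square matrix $\big(h_i(P_{r_j})/V_{r_j}\big)$ of size $d+2$ has unit diagonal. By (4) and (5), its entries are at most $d$ in absolute value below the diagonal and at most $\beta$ above it. Every permutation other than the identity uses an entry above the diagonal, so the determinant is at least $1/2$. But $d+2$ affine functions on $\mathbb R^d$ are linearly dependent, a contradiction.

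It remains to count the stages. From stage to stage $v$ does not increase and $w$ does not decrease. The stages thus fall into at most $2\nu$ consecutive groups in which both orders are constant.

Let the first stage of a group have parameters $w$ and $v=V_s$. Each stage of the group except the last ends because $\ell_t\ge\bar\ell$, and so raises $\ell_t$ by at least $\eta wv/2$. After $J$ such stages,

$$2w>w_t\ge(\ell_t-\ell_s)/V_s\ge J\eta w/2 .$$

Hence a group has at most $4/\eta+1$ stages. ∎

**5.** For the lower bound we choose the answers of the subproblem as the process runs, in the manner of the resisting oracles of [13]. The construction consists of $p$ nested counters. A counter can be stopped only by storing at least $p$ of its hyperplanes, and these must be held while the counters inside it are being stopped. The counters use the same $N$ coordinates at different scales, so the dimension is only linear in $p$.

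Put $p=\lfloor m/6\rfloor$ and $N=m-3p\ge3p$. Let $K$ be an integer, sufficiently large in terms of $m$. The *label* of an integer $k$ at *level* $j\in\{1,\dots,p\}$ is

$$\kappa_j(k)=(k+j-1)\bmod(N+1).$$

In particular, $\kappa_j(1)=j$. Let $e_1,\dots,e_N$ be the unit vectors of $\mathbb R^N$, and let $e_0=0$. For $z\in\{1,\dots,K\}^p$ set

$$x(z)=\sum_{j=1}^pK^{-3j}\Big(1-\frac{z_j}{K^2}\Big)e_{\kappa_j(z_j)},\qquad u(z)=(x(z),z_1,z_1^2,\dots,z_p,z_p^2).$$

Let $U\subset\mathbb R^{N+2p}$ be the convex hull of the points $u(z)$. The functions of $z$ written below are affine in $u(z)$, and we also regard them as affine functions of $u$. Put

$$\gamma_j=K^{-(3p+11)j},\qquad b_j=\gamma_jK^{-7}(z_j-1)^2 .$$

A *cut* of level $j$ is specified by a *prefix* $\sigma=(\sigma_1,\dots,\sigma_{j-1})$, an *origin* $k$ and a *destination* $k'>k$, all these numbers lying in $\{1,\dots,K\}$. Its label is $i=\kappa_j(k)$, and it is the function

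$$\varphi=\gamma_j\Big[\chi+K^{-7}(z_j-k')^2-K^{3p+1}\sum_{l<j}(z_l-\sigma_l)^2\Big].$$

If $i=0$, the cut is called *closing*, and $\chi=1/2$. Otherwise

$$\chi=\xi+\frac{k}{K^2}(1-\xi)-\frac{k^2}{2K^4},\qquad \xi=K^{3j}\big(x_i(z)-x_i(\sigma)\big),$$

where $x(\sigma)$ is the sum defining $x$, taken over the levels $l<j$ with $z_l=\sigma_l$.

Direct substitution gives the following properties.

(A) Always $|\varphi(z)|\le pK^{3p+3}\gamma_j$. If $z$ does not begin with $\sigma$, then $\varphi(z)\le-\gamma_j$.

(B) Let $z$ begin with $\sigma$, and let $i\ne0$. Then $\xi\ge0$, with equality if none of the labels $\kappa_l(z_l)$, $l\ge j$, is $i$. If $\kappa_j(z_j)\ne i$, then

$$\varphi(z)/\gamma_j=k/K^2-k^2/(2K^4)+O(K^{-3}).$$

The main term is at most $1/K$, and it grows by at least $K^{-2}(1-1/K)$ when $k$ grows by one.

(C) Let $z$ begin with $\sigma$, let $\kappa_j(z_j)=i\ne0$, and let $\kappa_l(z_l)=0$ for $l>j$. Then

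$$\varphi(z)/\gamma_j=1-\frac{z_j}{K^2}+\frac{z_j^2-(z_j-k)^2}{2K^4}+O(K^{-5}).$$

**6.** We maintain a *position* $z$ and *leading functions* $\theta_1,\dots,\theta_p$. Initially $z=(1,\dots,1)$ and $\theta_j=b_j$. A level is *closed* if its leading function is a closing cut.

A *move* is made at the largest level $j$ that is not closed. First a label $i'$ is chosen. If $\kappa_j(z_j)=0$, take $i'=0$. Otherwise take the least $i'\in\{p+1,\dots,N\}$ that differs from

- $\kappa_j(z_j)$;
- the labels of the leading cuts of levels less than $j$;
- the labels of the stored cuts of level $j$ with prefix $(z_1,\dots,z_{j-1})$.

If there is no such number, take $i'=0$ and call the move *forced*.

Now create the cut $\varphi$ of level $j$ with this prefix and origin $z_j$, whose destination $k'$ is the first integer after $z_j$ with label $i'$. Set $\theta_j=\varphi$ and $z_j=k'$. For $l>j$ set $\theta_l=b_l$ and $z_l=1$.

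Positions increase lexicographically. A move raises a coordinate by at most $N+1\le m$. We shall make at most $(K-1)/m$ moves, so all coordinates stay at most $K$.

A nonclosing cut of level $l$ has label $l$ or a label greater than $p$. The choice of $i'$ therefore preserves the following property:

$$\text{if }\theta_l\text{ is a cut with label }i\ne0,\text{ then }\kappa_r(z_r)\ne i\text{ for all }r\ge l.\tag{6}$$

So $\xi=0$ at the current position for every nonclosing leading cut. In particular, $0\le\theta_l(z)\le\gamma_l/2$, and moves at levels greater than $l$ do not change this value.

In item 7 the only cut ever handed to the method will be the one created most recently. Hence the set $T$ of stored cuts is always *admissible*: it consists of cuts already created, and for no $j$ does it contain a nonclosing cut of level $j$ with prefix $(z_1,\dots,z_{j-1})$ and label $\kappa_j(z_j)$. If $T$ lacks the newest cut, it is also admissible for the preceding position.

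Let $F_{T,j}$ be the maximum of $b_j$ and the cuts of level $j$ in $T$. Put $F_T=\sum_jF_{T,j}$ and $E=\sum_j\theta_j(z)$.

**Lemma 3.** *Let $T$ be admissible. If $T$ lacks a leading cut $\theta_l$, then $F_T(z)\le E-\gamma_l/(2K^2)$. If $T$ contains all leading cuts, then $u(z)$ is the only minimum point of $F_T$ on $U$, and $F_{T,j}(z)=\theta_j(z)$ for all $j$.*

*Proof.* Every function entering $F_{T,j}$, other than $\theta_j$, is at most $\theta_j(z)-\gamma_j/(2K^2)$ at $z$. For cuts with another prefix this follows from (A). Cuts with the same prefix are nonclosing and have smaller origins, so it follows from (B) and admissibility. For $b_j$ it follows from $b_j\le\gamma_jK^{-5}$. This proves the first assertion and the stated equalities.

If all leading cuts are present, then $F_T\ge\sum_j\theta_j$, with equality at $z$. It suffices to show that this affine function is larger at every other grid point $z'$.

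Let $j$ be the first index with $z'_j\ne z_j$. Since $\chi$ increases with $\xi$, properties (B) and (6) give $\theta_l(z')\ge\theta_l(z)$ for $l<j$, and $\theta_j(z')\ge\theta_j(z)+\gamma_jK^{-7}$. By (A), the remaining terms lose at most $2p^2K^{-8}\gamma_j$ in total. ∎

**Lemma 4.** *If all levels become closed, then at some time the store contains at least $p^2$ cuts.*

*Proof.* A level can be closed only after a forced move at that level with the same prefix. So there was a forced move at level 1, at some time $t_1$.

At time $t_1$ level 2 was closed. Hence there was a forced move at level 2 at a time $t_2<t_1$, with only moves at levels $\ge2$ in $[t_2,t_1)$. Continuing, we obtain forced moves at times $t_p<\dots<t_1$, with only moves at levels greater than $j$ in $[t_p,t_j)$.

By the definition of a forced move, at time $t_j$ the store holds at least $N-p-j\ge p$ cuts of level $j$. No cut of that level is handed to the method in $[t_p,t_j)$. All these cuts, for all $j$, were therefore in the store at time $t_p$. ∎

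**7.** We now turn the construction into a problem (1). Fix a rule of capacity less than $p^2$. By Lemma 4, a move is always possible.

Let $\Lambda=(u,y)\in\mathbb R^m$, with $y\in\mathbb R^p$. Write the conditions

$$u\in U,\qquad y_j\ge b_j(u)\quad(j=1,\dots,p),\qquad\Lambda\ge0\tag{7}$$

as a system of affine inequalities $\omega(\Lambda)\le0$. These inequalities and all possible cuts have coefficients with numerators and denominators at most $K^c$. The hyperplanes of the problem are

$$\psi_0=1+\sum_jy_j,\qquad \Omega\,\omega,\qquad \Omega_j(\varphi-y_j),\tag{8}$$

where $\varphi$ runs over the created cuts of level $j$. We call the hyperplanes $\Omega\omega$ *walls*.

We choose a small $\delta$, and then $2/\delta\le\Omega_1\ll\dots\ll\Omega_p\ll\Omega$, in this order. Each is a power of $K$ with an exponent depending only on $m$.

The initial basis consists of $\psi_0$ and the $m$ walls $-\Omega\Lambda^i$. It gives $\lambda_1=1/(1+p/\Omega)>0$. All hyperplanes except $\psi_0$ are nonpositive when $u\in U$ and $y$ is large. Since $\lambda_t\ge\lambda_1$, it follows that $\psi_0$ is never deleted.

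Let $\bar\omega=\max\omega(\Lambda_t)$. The subproblem at $\Lambda_t$ is answered as follows.

- If $\bar\omega\ge\delta$, return the highest wall.
- If $\bar\omega<\delta$, first make a move, provided that the newest cut is in the store or no cut exists yet. Then return the higher of the newest cut's hyperplane and the highest wall.

Ties are resolved by least index, the walls being numbered first. We must show that each answer is highest among all the hyperplanes (8), including those created later.

*Location of $\Lambda_t$.* Let $T$ be the set of stored cuts and $E_T=\min_UF_T$. Then $0\le E_T\le1$. This number is the minimum of $\sum y_j$ subject to (7) and to $y_j\ge\varphi(u)$ for the cuts $\varphi\in T$ of each level $j$. At a solution of that auxiliary problem, all stored hyperplanes other than $\psi_0$ are nonpositive. Thus

$$\psi_0(\Lambda_t)\le\lambda_t\le1+E_T\le2.\tag{9}$$

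Suppose that $\bar\omega<\delta$. By (9), $\Lambda_t$ satisfies the auxiliary constraints to within $\delta$, and also satisfies $\sum y_j\le E_T$. By Hoffman's theorem [14], a point that violates a consistent linear system by at most $\delta$ is within $H\delta$ of its solution set. The usual bound on $H$ by subdeterminants gives $H\le K^c$ here.

Choose $\delta$ so that a displacement by $H\delta$ changes $\sum y_j$, and every possible $\varphi-y_j$, by less than $\gamma_pK^{-5}$. Call points at most this far apart *near*. Then $\Lambda_t$ is near a solution of the auxiliary problem, and

$$\lambda_t\ge1+E_T-\gamma_pK^{-5}.\tag{10}$$

We claim the following whenever $\bar\omega<\delta$. If a move is due, then $T$ contains all leading cuts of the current position. If not, it contains all leading cuts of the preceding position.

This is trivial at the first move. Later, let $E^-$ be the value of $E$ at the preceding position. By induction and Lemma 3, inequality (10) held with $E_T=E^-$ at the time of the last move. Since $\lambda_t$ does not decrease, (9) now gives

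$$E_T\ge E^--\gamma_pK^{-5}.\tag{11}$$

If the newest cut is absent, the claim follows from (11) and Lemma 3 for the preceding position. Suppose it is present and has level $j$. All other leading cuts have levels $l<j$, and $E\le E^-+\gamma_j$. The absence of one of them would give $E_T\le E^-+\gamma_j-\gamma_l/(2K^2)$, contrary to (11). The claim is proved.

*Correctness of the answers.* Let $\bar\omega<\delta$. Let $\varphi$, of level $j$, be the newest cut at the moment of answering. Let $z,\theta_1,\dots,\theta_p$ denote the position and leading functions just before $\varphi$ was created. By the claim and Lemma 3, $\Lambda_t$ is near the point $u=u(z)$, $y_l=\theta_l(z)$. We compare all cuts ever created at this point.

- At level $j$, properties (A)–(C) give $\varphi-y_j\ge\gamma_j/4$. They also give $\varphi-\varphi'\ge\gamma_j/(4K^4)$ for every other cut $\varphi'$ of this level, because for each prefix an origin is used only once and there is at most one closing cut.
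- A level $l>j$ is closed. Its leading cut is stored, so by (9) its hyperplane is at most 2 at $\Lambda_t$. Every other cut of this level has $\varphi'-y_l\le-\gamma_l/4$, by (A) and (B).
- Hyperplanes of levels $l<j$ are at most $K^c\Omega_l$.

These margins survive the passage to a near point. By the choice of the $\Omega_l$, the hyperplane of $\varphi$ exceeds 2 at $\Lambda_t$ and exceeds every other hyperplane that is not a wall.

Now let $\bar\omega\ge\delta$. Hoffman's theorem applied to (7) gives $\varphi-y_j\le K^c(1+\bar\omega)$ at $\Lambda_t$ for every possible cut. For sufficiently large $\Omega$, the highest wall therefore exceeds 2 and all hyperplanes that are not walls.

In both cases the answer is correct, and by (9) the process does not stop.

Run the construction for $\lfloor(K-1)/m\rfloor$ iterations. Take for $G$ a unit simplex with one vertex for each hyperplane (8), put $B=0$, and read off $C$ and $-A$ from the coefficients. The deterministic rule repeats the same run on this fixed problem. The problem is feasible, since it has an initial basis, and its coefficients have $O(\log K)$ bits.

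**8.** We turn to the block method of two-sided estimates. Its description in [1] is brief, and we read it as follows. The method holds a point $\Lambda'$ and the $m+1$ hyperplanes of a plan. It adds the hyperplanes of the face $G(\Lambda',\varepsilon)$, on which the variables with reduced cost greater than $\varepsilon$ at $\Lambda'$ are set to zero. The lowest point above all these hyperplanes determines the new plan. The new $\Lambda'$ minimizes $f$ on the ray from $\Lambda'$ through the projection of that lowest point (the step rule $E_2$ of [1]).

Let $K=2^r$. Refining an example of Zadeh [15], Disser and Skutella [16, Lemma 1] give a network with $O(r)$ arcs, integer capacities and half-integer costs of $O(r)$ bits, in which successive units of flow cost $0,1,\dots,K-1$. With a return arc of profit $s-1$, its maximal profit is

$$\pi(s)=\max_{0\le j\le K}\pi_j(s),\qquad\pi_j(s)=js-j(j+1)/2 .$$

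Put $\Lambda=(a,s)$, $D=2K^2$ and $\alpha=1/(16K)$. Adding a block that sends one unit along three parallel arcs, we obtain a network problem with $m=2$ and

$$f(a,s)=\alpha a+\pi(s)+\max\{(s+D)/8,\ -(s+D)/8,\ -a\}\ge0 .$$

Among its hyperplanes are

$$\psi_\pm=\alpha a\pm(s+D)/8,\qquad\psi_j=(\alpha-1)a+\pi_j(s).$$

The gradients of $\psi_\pm$ and $\psi_j$ sum to zero with the positive weights $(1-\alpha\mp8\alpha j)/2$ and $\alpha$. These three hyperplanes therefore form a plan. Its unique lowest point projects to $(\pi_j(-D),-D)$, lies strictly above every $\psi_i$ with $i>j$, and has negative height when $j\ge1$.

Put $\Lambda'_j=(\pi(j)-(j+D)/2,\ j)$, and suppose first that $\varepsilon=0$. Let the method be at $\Lambda'_{j+1}$ with the plan $\psi_\pm,\psi_{j+1}$, where $1\le j<K$. The optimal face supplies $\psi_j$ and $\psi_{j+1}$, so the new plan is $\psi_\pm,\psi_j$. The search then runs, with $s$ decreasing, along the line

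$$a=\pi_j(s)-(s+D)/2 .$$

On this line $-a>(s+D)/8$ for $|s-j|\le1$. Hence the derivative of $f$ with respect to $s$ is

$$\alpha(j-\tfrac12)+\tfrac12>0\ \text{ on }(j,j+1),\qquad \alpha(j-\tfrac12)-\tfrac12<0\ \text{ on }(j-1,j).$$

The search stops at $\Lambda'_j$. Started at $\Lambda'_K$ with the plan $\psi_\pm,\psi_K$, the method thus makes at least $K-1$ iterations. Retaining earlier hyperplanes changes none of the lowest points.

At the points $\Lambda'_j$ all costs are multiples of $1/(32K)$. By total unimodularity, so are all reduced costs. If $C$ is multiplied by an integer greater than $32K\varepsilon$, the run is merely rescaled, and $G(\Lambda',\varepsilon)=G(\Lambda',0)$ along it. The example therefore serves for every fixed $\varepsilon$.

**9.** We can now state the results. Theorems 1 and 2 refer to the process and the deletion rules of item 2.

**Theorem 1.** *The rule of item 3 has capacity $2(m+1)(m+2)$. For every problem (1) with bounded $G$, every initial basis and every choice of optimal vertices in the subproblems, it ends after $O(L^{m+1})$ iterations. If $A^{(1)}$ is totally unimodular, in particular of transportation type, the number of iterations is also $O(n^c)$, independently of $A$, $B$, $B^{(1)}$ and $C$.*

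*Proof.* By Lemma 2 there are $O(\nu^{m+1})$ iterations. Cramer's rule gives $\nu=O(L)$.

In the unimodular case we may assume that $A^{(1)}$ has at most $n$ rows. Each coordinate of a vertex is a combination of the components of $B^{(1)}$ with coefficients $0,\pm1$. The numbers in the definition of $\nu$ are then quotients of polynomials in $\tau$ and the $O(n)$ entries of $A,B,B^{(1)},C$. These polynomials have degree $O(1)$, involve $M=O(n^c)$ possible monomials, and have integer coefficients bounded by $H=O(n^c)$.

We count the orders of their values by an argument of Goemans (see [17]). Values of $2J$ different orders contain $J$ whose absolute values at least double at each step. The $2^J$ subset sums of these absolute values are distinct. Each sum is the value of a polynomial with the same monomials and with coefficients bounded by $JH$. Hence $2^J\le(2JH+1)^M$, and $J=O(n^c)$. The same kind of bound follows for quotients, and so for $\nu$. ∎

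**Theorem 2.** *Let $m+1\le q<\lfloor m/6\rfloor^2$. For every deletion rule of capacity $q$ and all sufficiently large $L$, there are a problem (1), with $G$ a simplex and coefficients of at most $L$ bits, and an initial basis, for which the process makes at least $2^{cL}$ iterations. Ties in the subproblem are resolved by least index.*

*Proof.* Apply item 7 with $K=2^{\lfloor c'L\rfloor}$, where $c'=c'(m)>0$ is sufficiently small. ∎

**Theorem 3.** *For every fixed $\varepsilon\ge0$ and every $r\ge1$ there is a network problem with two linking constraints, $O(r)$ arcs and data of $O(r)$ bits, on which the method of two-sided estimates, as described in item 8, makes at least $2^r-1$ iterations from a suitable start. This remains true if no hyperplane is ever deleted.*

This was proved in item 8.

By Theorems 1 and 2, the least capacity that permits an iteration bound polynomial in $L$ for fixed $m$ has order $m^2$. In Theorem 2 the number of variables is itself exponential in $L$, so the theorem concerns bounds that, like the first bound of Theorem 1, do not involve $n$. It does not cover randomized rules or the aggregation of several hyperplanes into one. The constant in Theorem 1 grows rapidly with $m$, and no practical efficiency is claimed for the rule.

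## CITED LITERATURE

1. E. G. Gol'shtein, *On a general approach to the solution of linear programming problems of block structure*, Dokl. Akad. Nauk SSSR (1966).
2. G. B. Dantzig, P. Wolfe, *Oper. Res.*, **8**, 101 (1960).
3. J. E. Kelley, *J. SIAM*, **8**, 703 (1960).
4. D. M. Topkis, *Oper. Res.*, **18**, 404 (1970).
5. B. C. Eaves, W. I. Zangwill, *SIAM J. Control*, **9**, 529 (1971).
6. K. Mehlhorn, M. Ziegelmann, *Resource constrained shortest paths*, Proc. ESA 2000.
7. J.-B. Hiriart-Urruty, C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Ch. XV, Berlin, 1993.
8. D. Dadush, C. Hojny, S. Huiberts, S. Weltge, *A simple method for convex optimization in the oracle model*, arXiv:2011.08557.
9. P. M. Vaidya, *Math. Programming*, **73**, 291 (1996).
10. C. H. Norton, S. A. Plotkin, É. Tardos, *J. Algorithms*, **13**, 79 (1992).
11. I. Bárány, M. Katchalski, J. Pach, *Proc. Amer. Math. Soc.*, **86**, 109 (1982).
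12. G. Ivanov, M. Naszódi, *A quantitative Helly-type theorem: containment in a homothet*, SIAM J. Discrete Math., **36** (2022).
13. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, N. Y., 1983.
14. A. J. Hoffman, *J. Res. Nat. Bur. Standards*, **49**, 263 (1952).
15. N. Zadeh, *Math. Programming*, **5**, 255 (1973).
16. Y. Disser, M. Skutella, *The simplex algorithm is NP-mighty*, arXiv:1311.5935.
17. T. Radzik, *Fractional combinatorial optimization*, in: Handbook of Combinatorial Optimization, vol. 1, 1998.
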